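# Posterior Sampling in Nearly Linear Time for Spiked Matrix Models with General Priors and Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sampling from the posterior of a rank-one $n\times n$ matrix observed in noise, at constant signal-to-noise ratio $\beta$. For Gaussian noise and $\beta$ above an unspecified constant, Montanari and Wu proved that a diffusion driven by message passing has Wasserstein error $o(\sqrt n)$. We prove that a modified diffusion, followed by Gibbs sampling, reaches total variation error $\varepsilon$ in time $O(n^2\log(n/\varepsilon))$, for every $\varepsilon\ge e^{-cn}$.

The result holds for every prior of bounded support. It covers Gaussian noise and all smooth observation channels with bounded log-likelihood derivatives, including dense stochastic block models and Cauchy noise. It requires one scalar condition on $\beta$. This condition holds for all $\beta\ge2.2$ whatever the prior, and on the whole range conjectured by Montanari and Wu, except possibly at isolated values.

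## 1 Introduction

In a Bayesian model, an unknown vector $\theta\in\mathbb R^n$ is drawn from a prior and the data $D$ are drawn given $\theta$. Inference is based on the posterior $\mu=\mathbb P(\theta\in\cdot\mid D)$, which is usually accessed by sampling. Guarantees are scarce when $n$ is large and the signal-to-noise ratio is constant, since $\mu$ is then typically neither log-concave nor weakly dependent.

Montanari and Wu [MW23] approached this problem through a diffusion whose drift is estimated by approximate message passing (AMP). Their main theorem [MW23, Theorem 3] concerns a rank-one matrix in Gaussian noise, with a finitely supported prior $\pi$. It gives $W_2(\mu,\mu^{\rm alg})\le\xi\sqrt n$ for any fixed $\xi>0$, provided $\beta\ge\beta_0(\pi)$. Such a bound does not control the law of any given coordinate. We strengthen it in four respects: the distance, the range of $\beta$, the prior and the noise.

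The argument rests on two ideas.

- (i) We use a diffusion that cancels the random interaction in finite time. At that time the Thouless–Anderson–Palmer (TAP) equations give the posterior mean up to $O(1)$. We propagate this bound backward in time, uniformly over all tilts of norm at most $\delta\sqrt n$.
- (ii) The uniform bound yields an entropy inequality for $\mu$. Gibbs sampling then converges quickly from any initial density of size at most $e^{cn}$, and a coarse discretization of the diffusion supplies such an initialization.

### 1.1 The diffusion process and the sampling algorithm

Let $\pi$ be a probability measure on $[-M,M]$ with unit second moment, not a point mass, and let $\theta\sim\pi^{\otimes n}$. Our posteriors have the form
$$\mu(dx)\propto\exp\Big\{\frac\beta2\langle x,Xx\rangle-\frac{\beta^2}{4n}|x|^4+\psi(x)\Big\}\pi^{\otimes n}(dx),\tag{1}$$
where $\beta>1$, and the symmetric matrix $X$ and the even function $\psi$ depend on $D$. For a small constant $\eta>0$, set
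$$A=I+\eta X,\qquad T=\beta/\eta,\qquad\alpha_t=\beta-\eta t,\qquad y(t)=tA\theta+A^{1/2}B(t),$$
where $B$ is an independent Brownian motion. (Put $A=I$ on the negligible event $\eta\|X\|>1/2$.) This is a linear observation process in the sense of [MW23]. The law of $\theta$ given $D$ and $y(t)=y$ is
$$\mu_{t,y}(dx)\propto\exp\Big\{\frac{\alpha_t}2\langle x,Xx\rangle-\frac{\beta^2}{4n}|x|^4+\psi(x)+\langle y,x\rangle-\frac t2|x|^2\Big\}\pi^{\otimes n}(dx).$$
The term $\langle x,Xx\rangle$ disappears at time $T$. Our algorithm simulates $y(t)$ with a constant number of Euler steps, draws from a product measure, and then runs the Gibbs sampler for $\mu$.

### 1.2 Spiked matrix models

**Gaussian noise.** We observe
$$X=\frac\beta n\theta\theta^{\mathsf T}+W,\qquad W\sim{\rm GOE}(n),\tag{2}$$
where $W_{ij}$ has variance $(1+\delta_{ij})/n$. The posterior is (1) with $\psi=0$.

**General channels.** We observe, independently for $i<j$,
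$$Y_{ij}\sim p(\,\cdot\mid\theta_i\theta_j/\sqrt n).\tag{3}$$
Here $\beta^2$ is the Fisher information of $p(\cdot\mid w)$ at $w=0$.

The range of $\beta$ is described by a scalar problem. Let $\pi_{h,\gamma}(dx)=e^{hx-\gamma x^2/2-\phi(h,\gamma)}\pi(dx)$ be the tilted probability measure. Its first four cumulants are $\mathsf F=\partial_h\phi$, $v=\partial_h^2\phi$, $\kappa_3$ and $\kappa_4$. For $(\Theta,G)\sim\pi\otimes\mathsf N(0,1)$, put
$$H_\gamma=\gamma\Theta+\sqrt\gamma G,\qquad q(\gamma)=\mathbb E\,\mathsf F(H_\gamma,\gamma)^2 .$$
The function $q$ is analytic on $(0,\infty)$, with $q'(\gamma)=\mathbb E\,v(H_\gamma,\gamma)^2$ and $\gamma/(1+\gamma)\le q(\gamma)\le1$ [GWSV11]. Let $\gamma_*\ge\beta^2-1$ be the smallest positive solution of $\gamma=\beta^2q(\gamma)$. Our condition is
$$\beta^2q'(\gamma)<1\quad\text{for all }\gamma\ge\gamma_*.\tag{S}$$

### 1.3 Contributions

**A general scheme.** Theorem 1 gives three conditions under which (1) satisfies approximate tensorization of entropy, up to an exponentially small defect, and can be sampled in nearly linear time.

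**Sampling under Gaussian noise.** Theorem 2 verifies these conditions for model (2) under (S). The central step is a sum-of-squares identity which proves stability of the TAP solution for an arbitrary bounded prior.

**Sampling under general channels.** Theorem 3 gives the same guarantee for the exact posterior of model (3). The channel enters the condition only through its Fisher information.

**Remark 1.1 (Scope).** We do not treat the unbounded priors or the linear regression model of [MW23]. If $\beta^2q'(\gamma)>1$ for some $\gamma>\gamma_*$, the state evolution fixed point jumps along the isotropic diffusion. This is the obstruction described in [GDKZ24], and we make no claim in that case.

### 1.4 Notations

We write $|u|$ for the Euclidean norm, $\langle u,u'\rangle_n=\langle u,u'\rangle/n$ and $|u|_n=|u|/\sqrt n$. Powers and scalar functions act on vectors entrywise. For matrices, $\|\cdot\|$ is the operator norm and ${\rm tr}={\rm Tr}/n$. Constants $c,C>0$ may depend on the model and on parameters already fixed, but never on $n$ or on the target accuracy $\varepsilon$. An event holds *with overwhelming probability* (w.o.p.) if its probability is at least $1-e^{-cn}$ for large $n$. For $f\ge0$,
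$${\rm Ent}_\rho f=\rho(f\log f)-\rho(f)\log\rho(f),\qquad\mathcal D_\rho(f)=\sum_{i=1}^n\rho\big[{\rm Ent}_{\rho(\cdot\mid x_{-i})}f\big].$$

Computing a moment of $\pi_{h,\gamma}$, or drawing from it, counts as one operation. A Gibbs update then costs $O(n)$. This is immediate for finite support. In general it holds in expectation by rejection sampling, since the conditional log-density is linear up to a bounded term.

## 2 Further related work

Algorithmic stochastic localization was introduced in [EMS22] for the Sherrington–Kirkpatrick (SK) model. Total variation guarantees were later obtained for spherical spin glasses [HMP24] and for the high-temperature SK model [DLSS26, LSS26, DHMR26, HLY26]. A spectral gap throughout that phase is reported in [Ope26], whose proof bounds the covariance along the localization path with overwhelming probability.

The closest posterior sampling results concern $\mathbb Z_2$ synchronization, that is, model (2) with $\pi$ uniform on $\{\pm1\}$. Li [Li26] obtains total variation error $o(1)$ in polynomial time for every $\beta>1$. Paliy and Sohn [PS26] obtain error $n^{-10}$ after $O(n\log n)$ Gibbs updates from a spectral initialization, for sufficiently large $\beta$. Both works assume binary spins and Gaussian noise. Our theorems remove both assumptions, while attaining the range of the first result, the running time of the second, and exponentially small error.

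Several of our tools come from earlier work.

- Removing an interaction by localization goes back to [BB19, EKZ22], and conservation of entropy to [CE22]. Functional inequalities with a defect were used for spin glasses in [HMRW24]. For binary spins, results related to Lemma A.3 appear in [MS25].
- The works [DLSS26, LSS26] express the Itô error of the TAP drift through the inverse TAP Hessian and control it by chaining. Assumption (A3) is a version of their estimate.
- Applying the Sudakov–Fernique inequality after AMP is due to Celentano [Cel24]. TAP functionals that track second moments appear in [CFLM23]. We emulate the spectral initialization by a linear AMP phase, as in [MV21b].
- Channel universality of the estimation error was identified in [LKZ15]. Our comparison of noise laws uses Lindeberg's method [Cha06].

## 3 General sampling scheme

For $z=(h,\sqrt n\gamma)\in\mathbb R^{n+1}$, let $\pi_z=\bigotimes_i\pi_{h_i,\gamma}$ and $\Lambda(z)=\sum_i\phi(h_i,\gamma)$. Write
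$$m=\mathsf F(h,\gamma),\qquad S=\pi_z(|x|_n^2),\qquad Q=|m|_n^2,\qquad\chi=S-Q .$$
Then $\nabla\Lambda(z)=(m,-\sqrt nS/2)$. As a function of this vector, define
$$U_\alpha=\frac\alpha2\langle m,Xm\rangle-\frac{n\beta^2}4S^2+\frac{n\alpha^2}4(S-Q)^2,\qquad\mathcal E_\alpha(z)=z-\nabla U_\alpha(\nabla\Lambda(z)).$$
The TAP equations for $\mu_{t,y}$ are $\mathcal E_{\alpha_t}(z)=(y,\sqrt n\,t)$, that is,
$$h=y+\alpha_tXm-\alpha_t^2\chi m,\qquad\gamma=t+\beta^2S-\alpha_t^2\chi.\tag{4}$$

**Definition 3.1.** A point $z_0$ is *$r$-stable* for $\alpha\in[0,\beta]$ if, for all $z,z'$ within distance $r\sqrt n$ of $z_0$, the vector $p=\nabla\Lambda(z')-\nabla\Lambda(z)$ satisfies
$$\langle p,\mathcal E_\alpha(z')-\mathcal E_\alpha(z)\rangle\ge r\langle p,z'-z\rangle,\qquad\text{and}\qquad\alpha^2|v(h,\gamma)|_n^2\le1-r.\tag{5}$$

Let $\hat C(z)$ be the upper left $n\times n$ block of $\nabla^2\Lambda(z)[\nabla\mathcal E_\alpha(z)]^{-1}$. It is the derivative of the TAP mean with respect to $y$. Set
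$$R_0(z)={\rm Tr}\,\hat C-n\chi,\qquad R_1(z)={\rm Tr}(X\hat C)-n\alpha\chi^2 .$$

Let $\nu$ be a top eigenvector of $X$ with $|\nu|_n^2=N_0:=\beta^2(\beta^2-1)$ and $\langle\nu,\theta\rangle\ge0$, a tie being broken by a fair coin. Bayes AMP [MV21a] with side information $(y,t)$ starts from $h^0=\nu$, $\gamma^0=\beta^2-1$, $m^{-1}=h^0/\beta^2$, and iterates
$$m^k=\mathsf F(h^k,\gamma^k),\qquad h^{k+1}=\beta Xm^k+y-b_km^{k-1},\qquad\gamma^{k+1}=t+\beta^2q(\gamma^k),\tag{6}$$
where $b_k=\beta^2(1-q(\gamma^k))$. Put $z^K=(h^K,\sqrt n\gamma^K)$. If $\pi$ is not symmetric, fix $\omega$ with $\mathbb E\sin(\omega H_{\gamma^0})>0$. The resulting sign test is taken from [MW23].

**Algorithm 1.** *Input:* data $D$, accuracy $\varepsilon$, parameters $(K,\eta,\zeta,L,J,C_0)$.

1. Run $\lceil C_0\log(n/\varepsilon)\rceil$ power iterations for $A$ from a Gaussian vector. Rescale the result to $\hat\nu$ with $|\hat\nu|_n^2=N_0$. If $\pi$ is not symmetric, multiply $\hat\nu$ by the sign of $\sum_i\sin(\omega\hat\nu_i)$.
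2. Run (6) from $h^0=\hat\nu$ with $(y,t)=(0,0)$. Set $\hat z=z^K$, $\hat y_0=0$, $\Delta=T/L$ and $t_\ell=\ell\Delta$.
3. For $\ell=0,\dots,L$, repeat $J$ times the update $\hat z\leftarrow\hat z-\zeta[\mathcal E_{\alpha_{t_\ell}}(\hat z)-(\hat y_\ell,\sqrt n\,t_\ell)]$. Then set
$$\hat y_{\ell+1}=\hat y_\ell+\Delta A\,m(\hat z)+\sqrt\Delta\,P_J(\eta X)g_\ell ,$$
where $g_\ell\sim\mathsf N(0,I_n)$ and $P_J$ is the degree-$J$ Taylor polynomial of $\sqrt{1+x}$.
4. Draw $x\sim\pi_{\hat z}$.
5. Apply $\lceil C_0n\log(n/\varepsilon)\rceil$ random-scan Gibbs updates for $\mu$, and return $x$.

Steps 2–4 use $O(1)$ matrix–vector products, so the total cost is $O(n^2\log(n/\varepsilon))$. We write $\mu^{\rm alg}$ for the law of the output given $D$, and make three assumptions.

**(A1) Regularity.** W.o.p., $\|X\|\le C$, $\lambda_1(X)-\lambda_2(X)\ge c$, and
$$\psi(x)=\langle x^2,E_2x^2\rangle+\langle x^3,E_3x^3\rangle+\psi_0(x),\qquad\|E_2\|,\|E_3\|\le C/\sqrt n,\quad\|\psi_0\|_\infty\le C.$$
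If $\pi$ is not symmetric, then also $n^{-1}\sum_i\sin(\omega\nu_i)\ge c$.

**(A2) Stable path.** There is $r>0$ such that, for every $\delta>0$, one can choose $K,\eta$ for which the following holds w.o.p. We have $\eta\|X\|\le1/2$, and equations (4) with $y=y(t)$ have a continuous solution $z(t)$ on $[0,T]$ that is $r$-stable for $\alpha_t$. Moreover $\langle m(z(T)),\nu\rangle_n\ge c$, and $|z(0)-z^K|\le\delta\sqrt n$ for the run of (6) with $(y,t)=(0,0)$.

**(A3) Lipschitz traces.** For every $r>0$ there is $C$ such that, w.o.p., $|\nabla R_0|+|\nabla R_1|\le C$ at all $r$-stable points, for all $\alpha\in[0,\beta]$.

**Theorem 1.** *Assume (A1)–(A3). There are $c,C>0$ and a choice of parameters, independent of $n$ and $\varepsilon$, such that the following hold w.o.p. over $D$.*

*(a) For every bounded $f\ge0$, assumed even if $\pi$ is symmetric,*
$${\rm Ent}_\mu f\le C\,\mathcal D_\mu(f)+e^{-cn}\|f\|_\infty.\tag{7}$$

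*(b) For every $\varepsilon\in[e^{-cn},1/2]$, we have $\|\mu^{\rm alg}-\mu\|_{\rm TV}\le\varepsilon$.*

The proof is in Appendix B.

## 4 Main results: Gaussian noise

**Theorem 2.** *Consider model (2), with $\pi$ as in Section 1.1 and $\beta>1$ satisfying (S). There are $c,C>0$ and parameters for Algorithm 1, depending only on $(\pi,\beta)$, such that the following holds for large $n$, with probability at least $1-e^{-cn}$ over $X$. For every $\varepsilon\in[e^{-cn},1/2]$, the algorithm uses at most $Cn^2\log(n/\varepsilon)$ operations and*
$$\|\mu^{\rm alg}-\mu\|_{\rm TV}\le\varepsilon .$$
*The entropy inequality (7) also holds.*

In particular $W_2(\mu,\mu^{\rm alg})\le2M\sqrt{n\varepsilon}$, so even the unnormalized Wasserstein error can be made exponentially small.

We next compare (S) with the conjecture of [MW23] that sampling is possible for all $\beta>\beta_{\rm alg}$. Their potential $\Phi(\gamma,\beta,t)$ has derivative $(\gamma-t-\beta^2q(\gamma))/(2\beta^2)$ in $\gamma$. As in [MW23, Theorem 2], let $\beta_{\rm alg}\ge1$ be the threshold above which, for all $t>0$, the first stationary point of $\Phi$ on $(t,\infty)$ is its unique global minimizer.

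**Proposition 4.1.** *Condition (S) holds:*

*(a) for every prior and every $\beta\ge2.2$;*

*(b) for the uniform prior on $\{\pm1\}$ and every $\beta>1$;*

*(c) for every prior and every $\beta>\beta_{\rm alg}$ outside a set with no accumulation point in $(1,\infty)$.*

Theorem 2 is proved in Appendix C, and Proposition 4.1 in Appendix D.

## 5 Main results: General observation channels

**Assumption 5.1.** For $w$ in a neighborhood of $0$, the density $p(y\mid w)$ is positive, and the first four derivatives of $\log p(y\mid w)$ in $w$ are bounded uniformly in $(y,w)$.

Let $g_k(y)=\partial_w^k\log p(y\mid0)$, and define
$$\beta^2=\mathbb E_{Y\sim p(\cdot\mid0)}\,g_1(Y)^2,\qquad X_{ij}=X_{ji}=\frac{g_1(Y_{ij})}{\beta\sqrt n},\qquad X_{ii}=0 .$$

**Theorem 3.** *Consider model (3) under Assumption 5.1, with $\pi$ as in Section 1.1 and $\beta>1$ satisfying (S). Then all conclusions of Theorem 2 hold for the exact posterior $\mu=\mathbb P(\theta\in\cdot\mid Y)$, with constants depending on $\pi$ and the channel.*

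The proof is also in Appendix C. We give two examples.

**Dense block model.** Let $\theta$ be uniform on $\{\pm1\}^n$, and join $i$ and $j$ with probability $p_0+\lambda\theta_i\theta_j/\sqrt n$, where $p_0\in(0,1)$. The theorem applies whenever $\lambda^2>p_0(1-p_0)$. This is the whole regime in which the communities can be estimated [DAM17].

**Cauchy noise.** Let $Y_{ij}=\lambda\theta_i\theta_j/\sqrt n+Z_{ij}$ with $Z_{ij}$ standard Cauchy. Then $\beta^2=\lambda^2/2$, so the theorem applies to every bounded prior once $\lambda\ge3.2$.

## Appendix A Technical preliminaries

A function $Z$ of independent variables satisfies $\mathbb P(|Z-\mathbb EZ|\ge s)\le2e^{-s^2/2V}$ in each of the following cases.

- **(I)** At every configuration, $\sum_i\Delta_i^2\le V$, where $\Delta_i$ is the largest change in $Z$ obtained by modifying the $i$-th variable [BLM13, Theorem 6.7].
- **(II)** The variables are uniformly sub-Gaussian, $Z$ is $c_i$-Lipschitz in the $i$-th, and $V=C\sum_ic_i^2$ [Kon14].

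For $W\sim{\rm GOE}(n)$, $g\sim\mathsf N(0,I_n)$ and a bounded deterministic family $(u_a,c_a)$, the Sudakov–Fernique inequality gives
$$\mathbb E\sup_a\{\langle u_a,Wu_a\rangle_n+c_a\}\le\mathbb E\sup_a\{2|u_a|_n\langle g,u_a\rangle_n+c_a\}.\tag{8}$$
If $|u_a|_n\le C$, both suprema are w.o.p. within any fixed distance of their means, by Gaussian concentration.

We call a random vector $\xi$ *$C$-sub-Gaussian* under $\rho$ if $\log\rho(e^{\langle u,\xi-\rho(\xi)\rangle})\le C|u|^2$ for all $u$.

**Lemma A.1.** *If $\log\rho(e^{\langle u,\xi-b\rangle})\le C(1+|u|^2)$ for all $u$, then $|\rho(\xi)-b|\le2C$ and $\xi$ is $C'$-sub-Gaussian, where $C'$ depends only on $C$.*

*Proof.* Jensen's inequality with $|u|=1$ gives the first claim. The second follows for $|u|\ge1$. For $|u|\le1$, use $e^{sx}\le1+sx+s^2e^{|x|}$, valid for $|s|\le1$. ∎

**Lemma A.2** (cf. [CE22]). *Let $x\sim\rho$, let $\xi=\xi(x)$ be bounded, and let $A\succeq0$. Let $\rho_t$ be the law of $x$ given $tA\xi+A^{1/2}B(t)$. For bounded $f\ge0$,*
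$$\frac d{dt}\mathbb E\,{\rm Ent}_{\rho_t}f=-\frac12\mathbb E\frac{|A^{1/2}{\rm Cov}_{\rho_t}(f,\xi)|^2}{\rho_t(f)},\qquad\mathbb E\,\mathcal D_{\rho_t}(f)\le\mathcal D_\rho(f).$$
*If $\xi$ is $C$-sub-Gaussian under $\rho_t$, then $|{\rm Cov}_{\rho_t}(f,\xi)|^2/\rho_t(f)\le4C\,{\rm Ent}_{\rho_t}f$.*

*Proof.* We have $d\rho_t(f)=\langle{\rm Cov}_{\rho_t}(f,\xi),A^{1/2}d\bar B\rangle$ for the innovation Brownian motion $\bar B$. Itô's formula gives the identity. Next,
$${\rm Ent}_\rho f=\inf_{g>0}\rho\big[f\log(f/g)-f+g\big],\tag{9}$$
where $g$ is a constant. The $i$-th term of $\mathcal D_\rho(f)$ is the same infimum over functions $g$ of $x_{-i}$. Hence $\mathcal D_\rho(f)$ is concave in $\rho$, which gives the inequality.

Finally, suppose $\rho_t(f)=1$. The variational formula for entropy gives $\langle u,{\rm Cov}_{\rho_t}(f,\xi)\rangle\le{\rm Ent}_{\rho_t}f+C|u|^2$. Optimize over $u$. ∎

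**Lemma A.3.** *Let $\pi_1,\dots,\pi_n$ be probability measures on $[-M,M]$, let $b\in[0,1]$, and let $\psi$ be as in (A1). Define*
$$\rho\propto e^{b(\psi(x)-\beta^2|x|^4/4n)}\prod_i\pi_i,\qquad\pi^*\propto e^{-b\beta^2S|x|^2/2}\prod_i\pi_i ,$$
*where $S$ is the unique solution of $\pi^*(|x|_n^2)=S$. Then, uniformly in the $\pi_i$ and $b$,*
$$\|d\rho/d\pi^*\|_{L^2(\pi^*)}\le C,\qquad|\rho(x)-\pi^*(x)|\le C,\qquad{\rm Ent}_\rho f\le C\,\mathcal D_\rho(f).$$

*Proof.* The number $S$ exists and is unique because $\pi^*(|x|^2_n)$ is continuous and nonincreasing in $S$. We have
$$\frac{d\rho}{d\pi^*}=\frac1Z\exp\Big\{-\frac{b\beta^2}{4n}(|x|^2-nS)^2+b(\psi-\pi^*\psi)\Big\},\tag{10}$$
and $Z\ge c$ by Jensen's inequality. The function $\psi-\psi_0$ satisfies (I) with $V\le C$, since $|E_2x^2|+|E_3x^3|\le C$ and the diagonal entries of $E_2,E_3$ are $O(n^{-1/2})$. This proves the $L^2$ bound.

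By the Cauchy–Schwarz and Hoeffding inequalities, Lemma A.1 applies to $x$ and to $\xi=(x^2,x^3)$, each centered at its $\pi^*$-mean. This gives the second claim, and shows that $\xi$ is $C$-sub-Gaussian under $\rho$.

For the last claim we may take $\psi_0=0$. Indeed the integrand in (9) is nonnegative, so a bounded change of density alters both sides by bounded factors. Now $\rho\propto e^{\langle\xi,\mathsf J\xi\rangle/2}\prod_i\pi_i$ with $\|\mathsf J\|\le C$. Apply Lemma A.2 with $A=\mathsf J+\|\mathsf J\|I$. Each $\rho_t$, $t\le1$, has the form in the statement, with new $\pi_i$ and with $b(1-t)$ in place of $b$. Hence ${\rm Ent}_\rho f\le C\,\mathbb E\,{\rm Ent}_{\rho_1}f$. Since $\rho_1$ is a product measure, $\mathbb E\,{\rm Ent}_{\rho_1}f\le\mathbb E\,\mathcal D_{\rho_1}(f)\le\mathcal D_\rho(f)$. ∎

## Appendix B Proofs for the general sampling scheme

### B.1 Solving the TAP equations near a stable point

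Assume $\|X\|\le C$. The function $\Lambda$ is convex with $C$-Lipschitz gradient, so $|p|^2\le C\langle p,z'-z\rangle$ in (5). On the convex set $\{|m|_n^2\le S\le M^2\}$, the map $\nabla U_\alpha$ and its derivative in $\alpha$ are $C$-Lipschitz and bounded by $C\sqrt n$. Consequently, if $z_0$ is $2r$-stable for $\alpha$, then every point within $r\sqrt n$ of $z_0$ is $r$-stable for all $\alpha'$ with $|\alpha'-\alpha|\le cr$.

**Lemma B.1.** *For each $r>0$ there are $r_0\in(0,r/4)$ and $\zeta,c,C>0$ with the following properties. Let $z_0$ be $r$-stable for $\alpha$, and let $|w-\mathcal E_\alpha(z_0)|\le r_0\sqrt n$.*

*(a) $|\mathcal E_\alpha(z')-\mathcal E_\alpha(z)|\ge c|z'-z|$ on the ball of radius $r\sqrt n$ around $z_0$.*

*(b) The equation $\mathcal E_\alpha(z)=w$ has a unique solution $z_w$ in this ball. It is smooth in $(w,\alpha)$, and $|z_w-z_0|\le C|w-\mathcal E_\alpha(z_0)|\le r\sqrt n/2$.*

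*(c) Started within $2r_0\sqrt n$ of $z_0$, the iteration $z\leftarrow z-\zeta(\mathcal E_\alpha(z)-w)$ is within $Ce^{-cj}\sqrt n$ of $z_w$ after $j$ steps.*

*Proof.* Put $d=z'-z$. Then $\mathcal E_\alpha(z')-\mathcal E_\alpha(z)=d+O(|p|)$. For a small constant $s>0$,
$$\langle p+sd,\mathcal E_\alpha(z')-\mathcal E_\alpha(z)\rangle\ge r|p|^2/C+s|d|^2-Cs|d||p|\ge s|d|^2/2.\tag{11}$$
This proves (a), and shows that $\nabla\mathcal E_\alpha$ has a bounded inverse. For small $r_0$, (a) forces the minimizer of $|\mathcal E_\alpha-w|^2$ over the ball to be interior, so it is a solution. The implicit function theorem completes (b).

For (c), let
$$V(z)=\Lambda(z)-\Lambda(z_w)-\langle\nabla\Lambda(z_w),z-z_w\rangle+s|z-z_w|^2/2 .$$
This function is comparable to $|z-z_w|^2$ and has a $C$-Lipschitz gradient. By (11), a step taken inside the ball multiplies $V$ by at most $1-c$, if $\zeta$ is small. For small $r_0$, the iterates therefore never leave the ball. ∎

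### B.2 The TAP mean is accurate to constant order

Fix $K,\eta$ from (A2) with $\delta=r_0$. Let $\mathcal F_t$ be the augmented filtration generated by $D$, $\nu$ and $y(\cdot)$. Put $\mathsf s(x)=(1+{\rm sign}\langle x,\nu\rangle)/2$. The law of $\theta$ given $\mathcal F_t$ is $\mu^+_{t,y(t)}$, where $\mu^+_{t,y}\propto\mathsf s\,\mu_{t,y}$. Write $\bar m(t,y)$ for the mean of $\mu^+_{t,y}$, and $\mu^+=\mu^+_{0,0}$. For an $\mathcal F_t$-Brownian motion $\bar B$,
$$dy=A\,\bar m(t,y)\,dt+A^{1/2}d\bar B.\tag{12}$$

The path in (A2) is adapted. Indeed, by Lemma B.1, $z(0)$ is the only solution within $r_0\sqrt n$ of $z^K$, and a solution has a unique continuation as long as it is $r$-stable. Let $\tau$ be the exit time of this continuation from the closed set of $r$-stable points, capped at $T$. For $t\le\tau$ and $|u|_n\le r_0$, let $z^u(t)$ be the solution of (4) with $y=y(t)+u$ given by Lemma B.1(b). It is $(r/2)$-stable.

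**Proposition B.2.** *There are $\delta_0,C>0$ such that, w.o.p.,*
$$|\bar m(t,y(t)+u)-m(z^u(t))|\le C\qquad\text{for all }t\in[0,T]\text{ and }|u|_n\le\delta_0 .$$

*Proof.* Let $\mathcal G$ be the intersection of the events in (A1)–(A3), with $r/2$ in (A3). Choose $c_1$ with $\mathbb P(\mathcal G^c)\le e^{-2c_1n}$. By Doob's inequality, w.o.p., $\mathbb P(\mathcal G^c\mid\mathcal F_t)\le e^{-c_1n}$ for all $t$. By continuity it suffices to fix $(t_0,u)$ and to condition on a realization of $\mathcal F_{t_0}$ with this property. Then $\tau\ge t_0$, and the bounds in (A1) and (A3) hold.

Let $\mathbb P^u$ be the conditional law reweighted by $e^{\langle u,\theta\rangle}$. Its density is at most $e^{2M\delta_0n}$, so $\mathbb P^u(\mathcal G^c)\le e^{-c_1n/2}$ for small $\delta_0$. Under $\mathbb P^u$, the process $\bar m(t,y(t)+u)=\mathbb E^u[\theta\mid\mathcal F_t]$ is a martingale, and $y(t)+u$ solves (12).

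We compute the drift of the TAP mean. On a local solution branch $z(t,y)$, define
$$\hat F(t,y)=\Lambda(z)+\langle(y,\sqrt n\,t)-z,\nabla\Lambda(z)\rangle+U_{\alpha_t}(\nabla\Lambda(z)).$$
The right side is stationary in $z$ at a solution of (4). Therefore
$$\nabla_y\hat F=m,\qquad\nabla_y^2\hat F=\hat C,\qquad\partial_t\hat F=-\frac n2S-\frac\eta2\big(\langle m,Xm\rangle+n\alpha_t\chi^2\big).$$
It follows that
$$\partial_t\hat F+\tfrac12\langle m,Am\rangle+\tfrac12{\rm Tr}(A\hat C)=\tfrac12(R_0+\eta R_1)=:R .$$
Differentiate this identity in $y$ and apply Itô's formula. On $[t_0,\tau]$, the error $e(t)=\bar m(t,y(t)+u)-m(z^u(t))$ satisfies
$$de=-(\nabla_yR+\hat CAe)\,dt+d(\text{martingale}).$$
By (A3) and Lemma B.1, $|\nabla_yR|+\|\hat CA\|\le C$. Hence $\bar e(t)=\mathbb E^u|e(t\wedge\tau)|$ obeys
$$\bar e(t)\le\bar e(T)+C\int_t^T(1+\bar e(s))\,ds.$$

It remains to bound $\bar e(T)$. On $\mathcal G$ we have $\tau=T$. Since $\alpha_T=0$, Lemma A.3 applies to $\mu_{T,y(T)+u}$, and (4) shows that $\pi^*=\pi_{z^u(T)}$. For small $\delta_0$, (A2) gives $\langle m(z^u(T)),\nu\rangle_n\ge c$. By Hoeffding's inequality and the $L^2$ bound, $\{\mathsf s<1\}$ has exponentially small mass under $\mu_{T,y(T)+u}$. Thus $|e(T)|\le C$ on $\mathcal G$.

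Off $\mathcal G$ we use $|e|\le2M\sqrt n$. So $\bar e(T)\le C$, and Gronwall's inequality gives $|e(t_0)|\le C$. ∎

### B.3 Proof of Theorem 1(a)

On the event of Proposition B.2, $|\bar m(t,y(t)+u)-m(z(t))|\le C(1+|u|)$ for $|u|_n\le\delta_0$. For larger $u$ this holds because the support is bounded. Integrating along rays and using Lemma A.1, we find that $x$ is $C$-sub-Gaussian under every $\mu^+_{t,y(t)}$.

By Markov's inequality, w.o.p. over $(D,\nu)$ this event has conditional probability at least $1-e^{-cn}$. Fix such a pair. Off the event, $|{\rm Cov}(f,x)|^2/\mu^+_{t,y(t)}(f)\le Cn\|f\|_\infty$. Lemma A.2 and Gronwall's inequality give
$${\rm Ent}_{\mu^+}f\le C\,\mathbb E\,{\rm Ent}_{\mu^+_{T,y(T)}}f+e^{-cn}\|f\|_\infty .$$

Let $\mathbb E_0$ refer to the observation process with $\theta\sim\mu$. Relative to it, the law of $y(T)$ has density $\mu_{T,y}(\mathsf s)/\mu(\mathsf s)$. By (9), $\mu_{T,y}(\mathsf s)\,{\rm Ent}_{\mu^+_{T,y}}f\le{\rm Ent}_{\mu_{T,y}}f$. Lemmas A.3 and A.2 then give
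$$\mu(\mathsf s)\,\mathbb E\,{\rm Ent}_{\mu^+_{T,y(T)}}f\le\mathbb E_0\,{\rm Ent}_{\mu_{T,y(T)}}f\le C\,\mathcal D_\mu(f).$$

If $\pi$ is symmetric, then $\mu(\mathsf s)=1/2$ and ${\rm Ent}_{\mu^+}f={\rm Ent}_\mu f$ for even $f$. Otherwise, (A1) shows that $D$ determines $\nu$ w.o.p. Since $\mu(\mathsf s)$ is the conditional probability of the realized $\nu$ given $D$, it is at least $1-e^{-cn}$ w.o.p. The function $x\log x$ is Hölder on $[0,1]$, so the two entropies differ by at most $e^{-c'n}\|f\|_\infty$. This proves (7). ∎

### B.4 The diffusion provides a warm start

**Lemma B.3.** *For every $\epsilon_1>0$ there are $L,J$ such that the following holds w.o.p. over $(D,\nu)$. If $|\hat\nu-\nu|_n\le c$, the law of $x$ in Step 4 is within $e^{-c'n}$ in total variation of a law with density at most $e^{\epsilon_1n}$ relative to $\mu^+$.*

*Proof.* Couple the algorithm to (12) by $\sqrt\Delta\,g_\ell=\bar B(t_{\ell+1})-\bar B(t_\ell)$. W.o.p., $\bar B$ moves by at most $2\sqrt{n\Delta}$ on each interval $[t_\ell,t_{\ell+1}]$. For small $\Delta$, Lemma B.1(a) and continuity then give $|z(t)-z(t_\ell)|\le C\sqrt{n\Delta}$ on that interval.

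Let $\hat z_\ell$ be the value of $\hat z$ after the $\ell$-th inner loop, and let $d_\ell=|\hat y_\ell-y(t_\ell)|_n$. The output $\hat z_{-1}$ of Step 2 is Lipschitz in $\hat\nu$, so it is within $2r_0\sqrt n$ of $z(0)$. As long as $d_\ell\le r_0$ and $|\hat z_{\ell-1}-z(t_\ell)|_n\le2r_0$, Lemma B.1 and Proposition B.2 give
$$|\hat z_\ell-z(t_\ell)|_n\le C(d_\ell+e^{-cJ}),\qquad d_{\ell+1}\le(1+C\Delta)d_\ell+C\Delta(\sqrt\Delta+n^{-1/2})+Ce^{-cJ}.$$
The constants do not depend on $L$ or $J$. Thus $d_\ell\le C(\sqrt\Delta+n^{-1/2}+Le^{-cJ})$. Taking $L$ and then $J$ large closes the induction, and gives $|\hat z_L-z(T)|_n\le\epsilon_2$ for any prescribed small $\epsilon_2$.

On this event $\pi_{\hat z_L}\le e^{C\epsilon_2n}\pi_{z(T)}$. By Hoeffding's inequality, $x\sim\pi_{\hat z_L}$ satisfies $\mathsf s(x)=1$ and $\big||x|_n^2-S(z(T))\big|\le C\epsilon_2$ w.o.p. On this set, (10) and $\|\psi\|_\infty\le C\sqrt n$ give $\pi_{z(T)}\le e^{C\epsilon_2n}\mu^+_{T,y(T)}$. To conclude, average over the path and use $\mathbb E[\mu^+_{T,y(T)}\mid\mathcal F_0]=\mu^+$. ∎

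### B.5 Completing the proof of Theorem 1

Let $c_2$ be the exponent in (7), and take $\epsilon_1=c_2/4$. With probability at least $1-\varepsilon/4$, the Gaussian vector in Step 1 has normalized overlap at least $c\varepsilon/\sqrt n$ with $\pm\nu$. By the spectral gap in (A1), $\hat\nu$ is then close to $\pm\nu$ if $C_0$ is large.

If $\pi$ is not symmetric, the sign test selects $\nu$. If $\pi$ is symmetric, the algorithm commutes with reflection and $\hat\nu$ has a symmetric law. In both cases Step 4 is within $\varepsilon/4+e^{-c'n}$ of a law $f_0\mu$ with $f_0\le e^{c_2n/2}$, and $f_0$ is even in the symmetric case.

The Gibbs kernel $\mathsf P$ preserves evenness and does not increase $\|f\|_\infty$. Convexity of entropy and the chain rule give ${\rm Ent}_\mu(\mathsf Pf)\le{\rm Ent}_\mu f-\mathcal D_\mu(f)/n$. Combining this with (7) and iterating,
$${\rm Ent}_\mu(\mathsf P^kf_0)\le c_2n\,e^{-k/(Cn)}+e^{-c_2n/2}.$$
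Pinsker's inequality proves (b). ∎

## Appendix C Proofs of Theorems 2 and 3

### C.1 A common description of the two models

In both models we can write
$$X=\frac\beta n\theta\theta^{\mathsf T}+W+E,\qquad\|E\|_F\le C,\qquad\|E\|\le C/\sqrt n\ \text{ w.o.p.}\tag{13}$$
Given $\theta$, the entries $W_{ij}$, $i\le j$, are independent and centered with the GOE variances. They are either Gaussian or bounded by $C/\sqrt n$.

For model (2), take $E=0$. For model (3), expanding the likelihood ratio gives
$$\mathbb E_wg_1=\beta^2w+O(w^2),\qquad{\rm Var}_wg_1=\beta^2+O(w),\qquad\mathbb E_wg_2=-\beta^2+O(w).$$
For $i\ne j$, let $W_{ij}$ be $X_{ij}$, centered and rescaled given $\theta$. Let $W_{ii}=\pm\sqrt{2/n}$ with independent signs. Then $E$ is a sum of three matrices: one with entries $O(n^{-3/2})$, one with independent centered entries $O(1/n)$, and a diagonal one with entries $O(n^{-1/2})$. This proves (13).

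Taylor expansion of the log-likelihood gives (1), with
$$(E_2)_{ij}=\frac{g_2(Y_{ij})1_{i\ne j}+\beta^2}{4n},\qquad(E_3)_{ij}=\frac{g_3(Y_{ij})1_{i\ne j}}{12n^{3/2}},\qquad\|\psi_0\|_\infty\le C .$$
The same decomposition bounds $\|E_2\|$, so $\psi$ satisfies (A1).

For every $\epsilon>0$, w.o.p.,
$$\|W\|\le2+\epsilon,\qquad\lambda_2(X)\le2+\epsilon,\qquad|\lambda_1(X)-\beta-\beta^{-1}|\le\epsilon.\tag{14}$$
Convergence in probability for such Wigner matrices is proved in [KY13]. It upgrades to (14) by Gaussian or convex concentration for $\|W\|$ and $\lambda_1$, and by interlacing for $\lambda_2$. It remains to verify the sign test, (A2) and (A3).

**Secants.** We rewrite the first condition in (5). Take $z,z'$ with $p\ne0$, and define $\lambda>0$ by $\langle p,z'-z\rangle=n\lambda^2$. Write
$$z'-z=\lambda(\dot h,\sqrt n\dot\gamma),\qquad p=\lambda(u,-\sqrt n\sigma/2).$$
Let $\mathsf E$ average over $i$ uniform in $\{1,\dots,n\}$, $s$ uniform in $[0,1]$, and $x$ drawn from the $i$-th factor of $\pi_{z+s(z'-z)}$. Let $\xi$ and $\ell$ be $x$ and $\dot h_ix-\dot\gamma x^2/2$, each centered given $(i,s)$. Differentiating along the segment gives
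$$\mathsf E\ell^2=1,\qquad u_i=\mathsf E[\xi\ell\mid i],\qquad\sigma=\mathsf E[x^2\ell].\tag{15}$$
In particular $|u|_n\le M$ and $|\sigma|\le M^2$.

The condition reads $\mathcal B\le1-r$, where $\mathcal B$ is the average of
$$\alpha\langle u,Xu\rangle_n-\alpha^2(S-Q)|u|_n^2-\frac{\beta^2}2\sigma^2+\frac{\alpha^2}2\big(\sigma-2\langle m,u\rangle_n\big)^2\tag{16}$$
over $(m,S)$ on the segment from $\nabla\Lambda(z)$ to $\nabla\Lambda(z')$. For $\alpha=\beta$ we write
$$\mathcal B=\beta\langle u,(W+E)u\rangle_n+\mathcal B_0(z,z').$$
The function $\mathcal B_0$ is bounded and does not depend on the noise.

### C.2 Stability of the AMP point under Gaussian noise

Run (6) with $y=t\theta+B(t)$. Since $\gamma^1\ge\gamma^0$, the sequence $\gamma^k$ increases to a solution $\gamma_t\ge\gamma_*$ of $\gamma=t+\beta^2q(\gamma)$. By (S), $\gamma_t$ is continuous in $t$, so the convergence is uniform on compact sets by Dini's theorem. Also
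$$q'(\gamma)\le\mathbb E(\Theta-H_\gamma/\gamma)^4=3/\gamma^2,\tag{17}$$
so $\rho_*:=\sup_{\gamma\ge\gamma_*}\beta^2q'(\gamma)<1$.

With $Q,\chi,v$ evaluated at $z^K$, define
$$\Upsilon=|m^K-m^{K-1}|_n+|m^{K-1}-m^{K-2}|_n+|Q-q(\gamma^K)|+|\chi-1+q(\gamma^K)|+\big||v|_n^2-q'(\gamma^K)\big| .$$
Let $\mathcal N(h,r)$ be the set of $(h',\sqrt n\gamma')$ with $\|h'-h\|_1\le rn$ and $|\gamma'-\gamma^K|\le r$. It contains the ball of radius $r\sqrt n$ around $(h,\sqrt n\gamma^K)$.

The next lemma allows $u$ to have a sparse part that interacts through non-Gaussian noise. This is needed for Theorem 3.

**Lemma C.1.** *Let $W$ be GOE, let $E=0$, and let $\theta\in[-M,M]^n$ be deterministic with empirical law converging to $\pi$. There are $\kappa,r_1>0$ such that, for any $T_0,\epsilon>0$, all large $K$ and each $t\le T_0$, the following hold.*

*(a) The empirical law of $(\theta_i,\nu_i)$ converges in probability, in $W_2$, to the law of $(\Theta,H_{\gamma^0})$. Moreover $\mathbb P(\Upsilon\le\epsilon)\to1$.*

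*(b) Let $\tilde u$ be deterministic, with $|\tilde u|_n\le M$ and support in a set $\mathcal S$ of size at most $r_1n$. Let $\tilde g$ be independent of $(W,B)$ and vanish on $\mathcal S$. Suppose its other entries are independent, centered and $C$-sub-Gaussian, with variance $|\tilde u|_n^2$. With probability tending to one,*
$$\beta\langle\bar u,W\bar u\rangle_n+2\beta\langle\tilde g,\bar u\rangle_n+\mathcal B_0(z,z')\le1-\kappa\tag{18}$$
*for all $z,z'\in\mathcal N(h^K,r_1)$ and all $\bar u$ vanishing on $\mathcal S$ with $|u-\bar u-\tilde u|_n\le r_1$.*

*Proof.* **Step 1: an initialization independent of $W$.** Let $h^{-k_0}=\gamma^0\theta+\sqrt{\gamma^0}g'$, with $g'$ an independent standard Gaussian vector, and let $m^{-k_0-1}=0$. For $-k_0\le k<0$, put
$$m^k=h^k/\beta^2,\qquad b_k=1,\qquad h^{k+1}=\beta Xm^k-m^{k-1}.$$
For $k\ge0$ continue by (6). Set $g^k=Wm^k-\beta^{-1}b_km^{k-1}$.

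State evolution for Lipschitz nonlinearities [FVRS22, Sections 2–3] states that the empirical law of the rows of $(\theta,B(t),g',(g^k)_k)$ converges in probability in $W_2$. Denote limits by sans-serif capitals. The $\mathsf G^k$ are centered, jointly Gaussian and independent of the first three variables, with $\mathbb E\mathsf G^j\mathsf G^k=\mathbb E\mathsf M^j\mathsf M^k$. Consequently $(\Theta,\mathsf H^k)$ has the law of $(\Theta,H_{\gamma^k})$, where $\gamma^k=\gamma^0$ for $k<0$.

The $\mathsf M^k$ are linearly independent. Indeed, by induction $\mathsf G^{k-1}$ has positive variance given the earlier variables, and $\mathsf M^k$ is strictly increasing in it.

In the linear phase, $h^{j-k_0}=\beta^{-j}\mathsf U_j(X/2)h^{-k_0}$, where $\mathsf U_j$ is the Chebyshev polynomial of the second kind. We have $|\mathsf U_j|\le j+1$ on $[-1,1]$. By (14), the part of $h^{j-k_0}$ orthogonal to $\nu$ has normalized norm at most $C(j+1)\beta^{-j}+o_P(1)$. State evolution determines its norm and shows that its overlap with $\theta$ is positive. Hence $|h^0-\nu|_n+|h^{-1}-\nu|_n\to0$ as $n\to\infty$ and then $k_0\to\infty$.

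This proves the first claim in (a). Since (6) is Lipschitz, it suffices to prove the remaining claims for the auxiliary run with large $k_0$, and with $\mathcal N(h^K,2r_1)$ in (b).

Let $c_k$ be the covariance of $\mathsf H^k$ and $\mathsf H^{k+1}$ given $\Theta$. Then
$$c_0=\mathbb E\mathsf H^{-1}\mathsf M^0\to\gamma^0\quad(k_0\to\infty),\qquad c_{k+1}=t+\beta^2\mathbb E\mathsf M^k\mathsf M^{k+1}.$$
When $c_k=\gamma^k$, the pair $(\mathsf H^k,\mathsf H^{k+1})$ is a Brownian observation of $\Theta$ at times $\gamma^k\le\gamma^{k+1}$. Then $\mathbb E\mathsf M^k\mathsf M^{k+1}=q(\gamma^k)$, so $c_{k+1}=\gamma^{k+1}$. By continuity and induction,
$$\mathbb E(\mathsf M^{k+1}-\mathsf M^k)^2\to q(\gamma^{k+1})-q(\gamma^k)\qquad(k_0\to\infty).$$
The right side tends to zero with $k$, uniformly in $t\le T_0$. This proves (a).

**Step 2: conditioning.** Let $P$ project onto the span of the $m^k$ with $k<K$, and write $P\bar u=\sum_ka_km^k$. The $a_k$ are bounded, by linear independence. Stein's lemma gives $\mathbb E\mathsf G^j\mathsf M^k=\beta^{-1}b_k\mathbb E\mathsf M^j\mathsf M^{k-1}$. Hence $\langle m^j,Wm^k\rangle_n=\langle m^j,g^k\rangle_n+\langle g^j,m^k\rangle_n+o_P(1)$, and uniformly in $\bar u$,
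$$\langle\bar u,W\bar u\rangle_n=\langle P^\perp\bar u,WP^\perp\bar u\rangle_n+2\Big\langle\bar u,\sum_ka_kg^k\Big\rangle_n+o_P(1).$$

Condition on $B(t),g',\tilde g$ and the products $Wm^k$, $k<K$. These determine $z^K$, and $P^\perp WP^\perp$ remains a compressed GOE matrix. Apply (8), use concentration on both sides, and note that $|Pg|_n=o_P(1)$. It suffices to bound
$$2\beta\langle w,\bar u\rangle_n+\mathcal B_0,\qquad\text{where }w=\sum_ka_kg^k+|P^\perp\bar u|_n\,g+\tilde g .$$

Write $\approx$ for equality up to $o_P(1)+Cr_1^{1/4}+C|m^K-m^{K-1}|_n$, uniformly in $(z,z',\bar u)$. Here $C$ does not depend on $K,k_0,t$.

The vectors $w$ form a bounded finite-dimensional family. By state evolution, and Chebyshev's inequality for $\tilde g$, we have $n^{-1}\sum_i(w_i^2-s)_+\le C/s+o_P(1)$ for each $s>0$. Therefore, for any weights $\delta_i\in[0,1]$ with average at most $Cr_1$,
$$n^{-1}\sum_i\delta_i(1+w_i^2)\le C\sqrt{r_1}+o_P(1).\tag{19}$$
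In particular $\langle w,\bar u\rangle_n\approx\langle w,u\rangle_n$.

Put $a=\langle m^K,u\rangle_n$ and $b=\langle\theta-m^K,u\rangle_n$. In empirical averages of degree at most two in $w_i$, we may replace $w_i$ by a centered variable $\mathsf W$ that is independent of $\Theta$ and jointly Gaussian with $\mathsf H^K-\gamma^K\Theta$. Its moments are
$$\mathbb E\mathsf W^2=|\bar u|_n^2+|\tilde u|_n^2\approx|u|_n^2,\qquad\mathbb E\mathsf W\mathsf H^K=\beta\langle\bar u,m^{K-1}\rangle_n\approx\beta a .$$
So, for bounded smooth $\varphi=\varphi(\Theta,\mathsf H^K)$ with bounded derivatives,
$$\mathbb E[\varphi\,\beta\mathsf W]\approx\beta^2a\,\mathbb E\partial_h\varphi,\qquad\mathbb E[\varphi\,\beta^2\mathsf W^2]\approx\beta^2|u|_n^2\,\mathbb E\varphi+\beta^4a^2\,\mathbb E\partial_h^2\varphi.\tag{20}$$

**Step 3: a sum of squares.** Let $\chi=\chi(z^K)$, and let $\xi_2$ be $\xi^2$ centered given $(i,s)$. By (15) and (16),
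$$\sigma\approx\mathsf E[\xi_2\ell]+2a,\qquad\mathcal B_0\approx\beta^2\{(a+b)^2-\chi|u|_n^2-2a\sigma+2a^2\}.$$
Define
$$\ell_*=\xi\,[\beta w_i+\beta^2(a+b)(\theta_i-m_i^K)]-\beta^2a\,\xi_2 .$$
Substitution gives
$$2\beta\langle w,u\rangle_n+\mathcal B_0\approx2\mathsf E[\ell\ell_*]-\beta^2(\chi|u|_n^2+a^2+b^2).\tag{21}$$

The cumulants of $\pi_{h,\gamma}$ are bounded and Lipschitz. By (19), we may evaluate them at $z^K$ when computing $\mathsf E\ell_*^2$. With $\mathsf Y=\beta\mathsf W+\beta^2(a+b)(\Theta-\mathsf M^K)$,
$$\mathsf E\ell_*^2\approx\mathbb E\big[v\mathsf Y^2-2\beta^2a\kappa_3\mathsf Y+\beta^4a^2(\kappa_4+2v^2)\big].$$
Given $\mathsf H^K$, the variable $\Theta-\mathsf M^K$ has mean zero and variance $v$. Hence (20) yields
$$\mathbb E[v\mathsf Y^2]\approx\beta^2\chi|u|_n^2+\beta^4a^2\mathbb E\kappa_4+\beta^4(b^2-a^2)\mathbb Ev^2,\qquad\mathbb E[\kappa_3\mathsf Y]\approx\beta^2a\,\mathbb E\kappa_4 .$$
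The fourth cumulants cancel. With $\rho=\beta^2q'(\gamma^K)$, we obtain
$$\mathsf E\ell_*^2\approx\beta^2\chi|u|_n^2+\rho\beta^2(a^2+b^2).\tag{22}$$
Combining (21), (22) and $\mathsf E\ell^2=1$,
$$1-2\beta\langle w,u\rangle_n-\mathcal B_0\approx\mathsf E(\ell-\ell_*)^2+(1-\rho)\beta^2(a^2+b^2)=:d^2 .$$

**Step 4: the gap.** For large $K$ we have $\rho\le(1+\rho_*)/2$, so $|a|+|b|\le Cd$. Let $\epsilon'$ be the square root of the error allowed in $\approx$. From $u_i=\mathsf E[\xi\ell\mid i]$, (19) and (20),
$$|u|_n\le(\mathbb E\,v^2\beta^2\mathsf W^2)^{1/2}+C(d+\epsilon')\le\sqrt\rho\,|u|_n+C(d+\epsilon').$$
So $|u|_n\le C(d+\epsilon')$. By (22),
$$1=(\mathsf E\ell^2)^{1/2}\le d+(\mathsf E\ell_*^2)^{1/2}\le C(d+\epsilon').$$
For small $r_1$ and large $K$, this bounds $d$ below by a constant independent of $K$ and $t$. This proves (18). ∎

### C.3 Universality and overwhelming probability

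**Lemma C.2.** *Let $\Psi(V)=\max_{a}\min_{b}F_{ab}(V)$, where $F_{ab}(V)=c_{ab}+{\rm Tr}(M_{ab}V)$. Suppose that both index sets have size at most $e^{Cn}$, and that all entries of $M_{ab}$ are at most $C/n$ in absolute value. Then, given $\theta$,*
$$|\mathbb E\Psi(W)-\mathbb E\Psi(W_{\rm GOE})|\le C'n^{-1/6}.$$

*Proof.* The function $\lambda^{-1}\log\sum_a(\sum_be^{-\lambda F_{ab}})^{-1}$ differs from $\Psi$ by at most $Cn/\lambda$. Its third derivative in any entry is at most $C\lambda^2n^{-3}$. Replacing the entries one at a time changes its mean by at most $C\lambda^2n^{-5/2}$. Take $\lambda=n^{7/6}$. ∎

We use this lemma through the following *transfer principle*. Let $c_{ab}$ depend on $\theta$, and be $(C/n)$-Lipschitz in each coordinate of $B(t)$ and $\tilde g$, which are independent of the matrix given $\theta$. Suppose that $\Psi(W_{\rm GOE})\le\psi_*$ with probability tending to one along every sequence allowed in Lemma C.1. Then for each $\epsilon>0$ we have $\Psi(W)\le\psi_*+\epsilon$ w.o.p., uniformly in $(\mathcal S,\tilde u)$.

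To see this, argue by contradiction that the Gaussian bound has probability at least $1/2$ whenever $n$ is large and the empirical law of $\theta$ is close enough to $\pi$. The latter event holds w.o.p. Given $\theta$, (II) shows that $\Psi$ concentrates with $V=C/n$ under both laws. Lemma C.2 compares the two means.

**Proposition C.3.** *In both models, w.o.p., $\langle\nu,\theta\rangle_n\ge c$ and the sign test in (A1) holds. Moreover, there is $r>0$ with the following property. For any $T_0,\epsilon>0$ there is $K$ such that, for each $t\le T_0$, w.o.p., $z^K$ is $r$-stable for $\alpha=\beta$ and*
$$|\mathcal E_\beta(z^K)-(t\theta+B(t),\sqrt n\,t)|\le\epsilon\sqrt n.\tag{23}$$

*Proof.* **Step 1: approximate runs.** For an arbitrary tuple $\mathbf h=(h^0,\dots,h^K)$, define $m^{-1},\dots,m^K$ as in (6). With $X_V=\frac\beta n\theta\theta^{\mathsf T}+V$, let
$$\begin{aligned}{\rm err}(\mathbf h,V)={}&\frac1n\sum_{k<K}\|h^{k+1}-\beta X_Vm^k-y+b_km^{k-1}\|_1+\big|\langle h^0,X_Vh^0\rangle_n-(\beta+\beta^{-1})N_0\big|\\&+\big||h^0|_n^2-N_0\big|+\big|\langle h^0,\theta\rangle_n-\gamma^0\big| .\end{aligned}$$
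By (14) and induction on $k$, we have the following property.

$(*)$ For every $\delta>0$ there is $\delta'>0$ such that, w.o.p., ${\rm err}(\mathbf h,W)\le\delta'$ forces $|h^0-\nu|_n\le\delta$ and puts each $h^k$ within $\ell_1$ distance $\delta n$ of the true iterate.

The induction uses that $\mathsf F$ is bounded and Lipschitz, so $\ell_1$ closeness of $h^k$ gives $\ell_2$ closeness of $m^k$.

Let $\mathcal H$ be a fine net, of size $e^{Cn}$, of the tuples with $\|h^0\|_\infty\le L_0$ and $\max_k|h^k|_n\le L_0$. On $\mathcal H$, the function $-{\rm err}$ is a minimum over signs of affine functions as in Lemma C.2. Given $\delta''>0$, Lemma C.1(a) lets us choose $L_0$ and the mesh so that $\min_{\mathcal H}{\rm err}\le\delta''/2$ with probability tending to one in the Gaussian case. By transfer, w.o.p. there is $\mathbf h_\circ\in\mathcal H$ with
$${\rm err}(\mathbf h_\circ,W)\le\delta''.$$
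With $(*)$, this gives $\langle\nu,\theta\rangle_n\ge c$.

**Step 2: bounded statistics.** Consider $\max_{\mathcal H}\{\Upsilon(\mathbf h)-\Gamma\,{\rm err}(\mathbf h,V)\}$. The function $\Upsilon$ is bounded and uniformly continuous in normalized $\ell_1$ distance. By $(*)$ and Lemma C.1(a), the Gaussian value is at most $2\epsilon$ with probability tending to one, for a large $\Gamma$ that does not depend on $\mathcal H$. Choose $\delta''$ after $\Gamma$, transfer, and evaluate at $\mathbf h_\circ$. The true run then has $\Upsilon\le5\epsilon$ w.o.p. The same argument applied to $-n^{-1}\sum_i\sin(\omega h^0_i)$ proves the sign test.

The bound on $\Upsilon$ gives the second condition in (5) for small $r$. It also gives (23), after decreasing $\epsilon$ and increasing $K$, because the two components of the residual are
$$\beta X(m^{K-1}-m^K)+\beta^2\chi m^K-b_{K-1}m^{K-2}\qquad\text{and}\qquad\sqrt n\,\beta^2\big(q(\gamma^{K-1})-Q\big).$$

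**Step 3: bounded plus sparse directions.** Fix $\iota>0$, small compared with $\kappa$ and $r_1$. We claim that for every $L_1$ there is $\epsilon(L_1)\in(0,r_1)$ such that, w.o.p., $\mathcal B\le1-\kappa/2$ for all secants with the following two properties.

- The endpoints lie in $\mathcal N(h^K,r_1/4)$.
- After deleting entries of total norm at most $\iota\sqrt n$, the vector $u$ is bounded by $L_1$ outside a set $\mathcal S$ of size at most $\epsilon(L_1)n$.

Fix $\mathcal S$, and fix $\tilde u$ in an $\iota$-net of the vectors supported on $\mathcal S$ with $|\tilde u|_n\le M$. Let $\tilde g$ equal $W\tilde u$ off $\mathcal S$ and zero on $\mathcal S$. Obtain $W'$ from $W$ by resampling the rows and columns in $\mathcal S$. Then $W'$ and $\tilde g$ are independent given $\theta$. Define
$$\Psi(V)=\sup\big\{\beta\langle\bar u,V\bar u\rangle_n+2\beta\langle\tilde g,\bar u\rangle_n+\mathcal B_0(z,z')-\Gamma\,{\rm err}(\mathbf h,V)\big\}.$$
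The supremum is over $\mathbf h\in\mathcal H$, over $\bar u\in(\iota\mathbb Z\cap[-L_1,L_1])^n$ vanishing on $\mathcal S$, and over $z,z'\in\mathcal N(h^K,r_1/2)$ with $|u-\bar u-\tilde u|_n\le3\iota$. Here $h^K$ is the last component of $\mathbf h$.

Taking the supremum over $z,z'$ first puts $\Psi$ in the form of Lemma C.2. By $(*)$ and Lemma C.1(b), its Gaussian value is at most $1-\kappa$ with probability tending to one, for a large $\Gamma$ independent of $L_1$ and $\mathcal H$. Hence, w.o.p.,
$$\Psi(W')\le1-\kappa+\iota,\qquad\|W'\|\le3,\qquad\langle\tilde u,W\tilde u\rangle_n\le\iota .$$
The exponential rate does not depend on $\epsilon(L_1)$. There are at most $(C/(\iota\,\epsilon(L_1)))^{\epsilon(L_1)n}$ pairs $(\mathcal S,\tilde u)$, so a union bound applies when $\epsilon(L_1)$ is small.

For a vector $m$ with bounded entries, $\|(W-W')m\|_1\le Cn\sqrt{\epsilon(L_1)}$. Thus ${\rm err}(\mathbf h_\circ,W')\le\delta''+C\sqrt{\epsilon(L_1)}$. Also $\langle\bar u,W\bar u\rangle=\langle\bar u,W'\bar u\rangle$. For the secants in the claim, we conclude that
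$$\mathcal B\le\Psi(W')+\Gamma\big(\delta''+C\sqrt{\epsilon(L_1)}\big)+C\iota\le1-\kappa/2 .$$
The parameters are chosen in the order $\iota,\Gamma,\delta'',\mathcal H,\epsilon(L_1)$.

**Step 4: all directions.** Let $L_1=1$ and $L_{j+1}=2L_j+M/\sqrt{\epsilon(L_j)}$. Since $|u|_n\le M$, there is $j\le1+M^2/\iota^2$ such that the entries with $|u_i|\in(L_j,L_{j+1}]$ have total norm at most $\iota\sqrt n$. At most $\epsilon(L_j)n$ entries exceed $L_{j+1}$. So finitely many applications of Step 3 cover every secant. ∎

### C.4 Verification of (A2)

**Points of small variance are stable.** Suppose $\chi\le\epsilon$ on a ball. By (15), secants in this ball satisfy $\|u\|_1\le n\sqrt\epsilon$ and $|\sigma|\le2M\sqrt\epsilon$. Thus $u$ is within normalized distance $\epsilon^{1/4}$ of a vector with at most $\epsilon^{1/4}n$ nonzero entries. A net argument shows that, w.o.p., all principal submatrices of $W$ of this size have norm at most $C(\epsilon^{1/4}\log(1/\epsilon))^{1/2}$.

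In (16), the second term is nonpositive and all the others are therefore small. The second condition in (5) follows from $|v|_n^2\le M^2\chi$. Since $\chi$ is $(C/\sqrt n)$-Lipschitz, there are $\epsilon_0,r>0$ such that, w.o.p., every $z$ with $\chi(z)\le\epsilon_0$ is $r$-stable for all $\alpha\in[0,\beta]$.

**Late times.** W.o.p., $|B(t)|_n\le2\sqrt{t+1}$ on $[0,T]$. Since $\eta t\le\beta$, every solution of (4) at a time $t\ge1$ satisfies $|\gamma-t|\le C$ and $|h-\gamma\theta|_n\le C\sqrt t$, with $C$ independent of $\eta$.

Fix $s>0$. For large $t$, all but $Cn/(ts^2)$ indices have $|h_i/\gamma-\theta_i|\le s$. For these indices,
$$\pi_{h_i,\gamma}(|x-\theta_i|>4s)\le e^{-5\gamma s^2/2}\Big/\inf_{x'\in{\rm supp}\,\pi}\pi([x'-s,x'+s]),$$
and the infimum is positive by compactness. Hence $\chi+|m-\theta|_n^2$ is as small as we wish for $t\ge T_0$, where $T_0$ does not depend on $\eta$. Every solution on $[T_0,T]$ is therefore $r$-stable, and satisfies $\langle m,\nu\rangle_n\ge c$ by Proposition C.3.

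**Early times.** Decrease $r$ so that Proposition C.3 gives $4r$-stability. Apply it with this $T_0$ and a small $\epsilon$, on a finite grid of times. The point $z^K=z^K(t)$ is Lipschitz in $(t\theta+B(t),\sqrt n\,t)$, with a constant depending on $K$. Moreover, on $[0,T_0]$,
$$|y(t)-t\theta-B(t)|_n+|\alpha_t-\beta|\le C\eta .$$
Choose the grid fine and $\eta$ small, after $K$. Then, w.o.p., for all $t\le T_0$ the point $z^K(t)$ is $2r$-stable for $\alpha_t$ and solves (4) up to $2\epsilon\sqrt n$.

Lemma B.1 gives an exact solution $z(t)$ within $C\epsilon\sqrt n$ of $z^K(t)$. It is $r$-stable, and it is continuous in $t$ by local uniqueness. It extends to $[T_0,T]$, because all solutions there are bounded and nondegenerate. This proves (A2).

### C.5 Verification of (A3)

Fix $r>0$. For $a\in[-M-1,M+1]^n$, $\alpha\in[0,\beta]$ and a symmetric matrix $V$, put $D_a={\rm diag}(a)$, $\chi=|a|_n^2$ and
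$$N=D_a\big(\alpha\varphi_0(V)-\alpha^2\chi I\big)D_a,\qquad G=D_a\varphi(N)D_a,$$
$$\mathcal R_0={\rm Tr}\,G-n\chi,\qquad\mathcal R_1={\rm Tr}(\varphi_0(V)G)-n\alpha\chi^2 .$$
Here $\varphi_0$ and $\varphi$ are smooth with compact support. We take $\varphi_0(x)=x$ on an interval that w.o.p. contains the spectra of $W$ and $X$ in its interior. We take $\varphi(x)=1/(1-x)$ on $[-C,1-r']$, where $C$ bounds $\|N\|$ and $r'\le r$ is fixed in Step 2.

Let $\mathcal R$ be either of the two functions, and set $\Xi(a,\alpha,u;V)=\langle u,\nabla_a\mathcal R\rangle$. We first show that, w.o.p.,
$$|\Xi(a,\alpha,u;X)|\le C\qquad\text{whenever }a\in[0,M]^n,\ \ \alpha^2|a^2|_n^2\le1-r,\ \ |u|\le1.\tag{24}$$

**Step 1: derivative bounds.** The function $\mathcal R$ is the trace of a matrix built from $D_a$, $\alpha I$ and $\varphi_0(V)$ by sums, products, the map $Z\mapsto({\rm tr}Z)I$, and smooth functional calculus. Measure each direction of differentiation in a Schatten norm of exponent $p_j$. If $\sum_j1/p_j=1$, a mixed derivative of $\mathcal R$ is at most $C$ times the product of these norms.

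For products this follows from Hölder's inequality. The map $Z\mapsto({\rm tr}Z)I$ contracts every Schatten norm. For functional calculus, write $\varphi(N)=\int\hat\varphi(s)e^{isN}ds$ and use Duhamel's formula.

In particular $\|\nabla_a^2\mathcal R\|\le C$. Next let $f(V)$ be either $\Xi$, or a difference of two values of $\Xi$ divided by $\mathsf d=\|a-a'\|_\infty+|\alpha-\alpha'|+|u-u'|$. Then
$$|\partial^kf[V_1,\dots,V_k]|\le C\|V_1\|_F\|V_2\|\cdots\|V_k\|,\qquad1\le k\le4.\tag{25}$$
Since $\|X-W\|_F\le C$, it suffices to prove (24) with $W$ in place of $X$.

**Step 2: the Gaussian mean.** Let $W$ be GOE, and fix $(a,\alpha)$ with $\alpha^2|a^2|_n^2\le1-r/2$. For $|\ell|_n=1$, put $x=D_a\ell$ and $\ell_*=\alpha|x|_nD_ag$. By (8),
$$\mathbb E\lambda_{\max}(N)\le\mathbb E\sup_\ell\{2\langle\ell,\ell_*\rangle_n-\alpha^2\chi|x|_n^2\}+o(1)=1-\mathbb E\inf_\ell|\ell-\ell_*|_n^2+o(1).$$
We have $|x|_n\le(\sqrt{1-r/2}+o_P(1))|x|_n+C|\ell-\ell_*|_n$. Thus $|\ell_*|_n\le C|\ell-\ell_*|_n$, which forces $|\ell-\ell_*|_n\ge c$. So there is $r'>0$ with $\lambda_{\max}(N)\le1-2r'$ w.o.p., uniformly in $(a,\alpha)$.

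On this event $G=D_a^2+D_a^2(\alpha W-\alpha^2\chi)G$, and the derivative of $G$ in a direction $V$ is $\alpha GVG$. Off it, $G$ and its derivative remain bounded. The Gaussian Poincaré inequality gives ${\rm Var}({\rm tr}\,G)\le C/n^2$. Let $\bar G=\mathbb EG$ and $\delta={\rm tr}\,\bar G-\chi$. Gaussian integration by parts gives, in operator norm,
$$\mathbb E[WG]=\alpha(\chi+\delta)\bar G+O(1/n),\qquad\bar G=D_a^2+\alpha^2\delta D_a^2\bar G+O(1/n).$$
Taking normalized traces,
$$\delta=\alpha^2|a^2|_n^2\,\delta+O(\delta^2+1/n),\qquad\text{so}\qquad|\delta|\le C(\delta^2+1/n).$$
Since $\delta$ is continuous in $\alpha$ and vanishes at $\alpha=0$, we get $|\delta|\le C/n$. Hence $|\mathbb E\mathcal R|\le C$.

For $(a,u)$ as in (24) and large $n$, this bound applies at both $a$ and $a+u$. Taylor's formula and $\|\nabla_a^2\mathcal R\|\le C$ then give $|\mathbb E\Xi|\le C$.

**Step 3: bounded entries.** Write $\partial_e$ for the derivative in the entry $e=\{i,j\}$, and $I_e$ for the corresponding symmetric $0$–$1$ matrix. We claim that
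$$\sum_e|\partial_ef|^2\le C,\qquad\sum_e\big(|\partial_e^2f|^2+|\partial_e^3f|^2\big)\le Cn.\tag{26}$$
The first bound is (25). For the second, split the entries into $n$ classes according to $i+j$ modulo $n$. Within a class, the matrices $I_e$ act on disjoint coordinates. With independent signs $s_e,s_e'$, and sums restricted to one class,
$$\sum_ec_e\partial_e^3f=\mathbb E\,\partial^3f\Big[\sum_es_es_e'c_eI_e,\ \sum_es_eI_e,\ \sum_es_e'I_e\Big]\le C\Big(\sum_ec_e^2\Big)^{1/2}.$$
The second derivative is handled in the same way with one family of signs. This proves (26).

Let $W^s$ take each entry independently from $W$ with probability $s$, and from a GOE matrix otherwise. The derivative of $\mathbb Ef(W^s)$ is a sum over $e$ of the difference between inserting fresh entries of the two kinds. Expand both to third order around $W^s$. The first two moments agree, so (25), (26) and the Cauchy–Schwarz inequality give
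$$\Big|\frac d{ds}\mathbb Ef(W^s)\Big|\le Cn^{-3/2}\,\mathbb E\sum_e|\partial_e^3f(W^s)|+C\le C .$$
Hence $|\mathbb E\Xi|\le C$ in this case too, conditionally on $\theta$.

**Step 4: chaining.** In both cases $f(W)$ concentrates with variance proxy $C/n$. For Gaussian entries this follows from (25). For bounded entries it follows from (I) and (26), because
$$\Delta_e\le C\big(n^{-1/2}|\partial_ef|+n^{-1}|\partial_e^2f|+n^{-3/2}\big).$$
Thus $\Xi-\mathbb E\Xi$ has sub-Gaussian increments for the metric $C\mathsf d/\sqrt n$. The index set is covered by $(C/s)^{2n+1}$ balls of $\mathsf d$-radius $s$, and $\Xi$ vanishes at $u=0$. The tail form of Dudley's inequality gives $\sup|\Xi-\mathbb E\Xi|\le C$ with probability at least $1-2e^{-n}$. This proves (24).

**Step 5: from $G$ to $\hat C$.** Consider $z$ in the ball around an $r$-stable point. Take $V=X$ and $a=\sqrt{v(h,\gamma)}$. The map $z\mapsto a$ is $C$-Lipschitz, since $\log v$ has bounded derivatives. Let $\Sigma=\nabla^2\Lambda$ and $\mathsf B=\nabla^2U_\alpha$, so that $\nabla\mathcal E_\alpha=I-\mathsf B\Sigma$. Up to matrices of rank at most two,
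$$\Sigma=D_a^2\oplus0,\qquad\mathsf B=(\alpha X-\alpha^2\chi I)\oplus0 .$$

Letting $z'\to z$ in (5) gives $\Sigma\mathsf B\Sigma\preceq(1-r)\Sigma$. Restrict this to directions $(\dot h,0)$ for which $\sigma=\langle m,u\rangle=0$ in (16). It follows that $N$ has at most two eigenvalues above $1-r$. So $\varphi(N)(I-N)-I$ has rank at most two. Consequently $(G\oplus0)(I-\mathsf B\Sigma)-\Sigma$ has bounded rank, and so does $\hat C-G$.

Both $G$ and $\hat C$ are $C$-Lipschitz in $z$ in operator norm. For $\hat C$ this uses Lemma B.1(a). The increments of $\hat C-G$ have bounded rank, so ${\rm Tr}(\hat C-G)$ and ${\rm Tr}(X(\hat C-G))$ are $C$-Lipschitz. Together with (24), this proves (A3).

All three assumptions hold in both models, and Theorems 2 and 3 follow from Theorem 1. ∎

## Appendix D Proof of Proposition 4.1

(a) By (17) and $\gamma_*\ge\beta^2-1$, it suffices that $3\beta^2<(\beta^2-1)^2$. This holds for $\beta\ge2.2$.

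(b) For this prior, $q$ is concave with $q(0)=0$ [DAM17]. It is strictly concave, since it is analytic and not affine. Hence $\beta^2q'(\gamma)<\beta^2q(\gamma_*)/\gamma_*=1$ for $\gamma\ge\gamma_*$.

(c) Let $\Gamma_\beta(\gamma)=\gamma-\beta^2q(\gamma)$, which is negative on $(0,\gamma_*)$. If $\Gamma_\beta'(\gamma_*)=0$, then $\gamma_*\in[\beta^2-1,\beta^2]$ is a zero of the nonzero analytic function $\gamma q'(\gamma)-q(\gamma)$, and $\beta^2=\gamma_*/q(\gamma_*)$. Such values of $\beta$ do not accumulate in $(1,\infty)$.

Now let $\beta>\beta_{\rm alg}$ with $\Gamma_\beta'(\gamma_*)>0$, and fix $\gamma>\gamma_*$. Choose $\gamma'\in(\gamma_*,\gamma)$ and $\beta'>\beta$ with $t':=\Gamma_{\beta'}(\gamma')>0$. For $t\ge t'$, the minimizer of $\Phi(\cdot,\beta',t)$ is unique and lies in $[t,t+\beta'^2]$, so it is continuous in $t$. It equals the first solution of $\Gamma_{\beta'}=t$, so it increases to infinity and is at most $\gamma'$ at $t=t'$. Therefore $\Gamma_{\beta'}$ is increasing on $[\gamma',\infty)$, and
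$$\beta^2q'(\gamma)\le\beta^2/\beta'^2<1.\qquad∎$$
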